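\documentclass[aps,pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\def\d{\operatorname{d}\!}\def\<{\langle}\def\>{\rangle}
\def\Tr{\operatorname{Tr}}
\def\kk{\rangle\!\rangle}\def\bb{\langle\!\langle}
\def\sH{\mathcal{H}}\def\sP{\mathsf{P}}
\def\Fq{F_{\rm q}}\def\Fc{F_{\rm c}}\def\Fe{F_{\rm est}}
\def\qed{$\,\blacksquare$\par\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Quantum Learning of a Unitary Transformation without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much a quantum memory can help a machine that learns an unknown unitary from $N$ examples and reproduces it later. For unitaries drawn uniformly from a group it is known not to help at all. We prove that, for every ensemble of unitaries in every dimension, if a quantum memory achieves fidelity $F$, then a ``measure-and-rotate'' strategy achieves $F^2$. This bound is tight for every $N$ and every $F$. With $k$ times as many examples, a classical memory brings the error within a factor $1+2/\sqrt k$ of the quantum one. For any fixed smooth family of unitaries the advantage vanishes at leading order: both optimal errors decay as $1/N^2$, with the same constant. We finally solve the learning problem for Grover's oracle, where coherent retrieval is strictly better than every strategy with classical memory, although the ratio of the errors tends to one.
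\end{abstract}
\maketitle

\section{Introduction}

A quantum memory is a fragile and expensive resource, while a classical record can be kept indefinitely and copied at will. When does a learning machine really need the former? Bisio, Chiribella, D'Ariano, Facchini, and Perinotti \cite{bisio} studied this question in the following form. A machine is given $N$ uses of an unknown unitary $U$. After the uses are over it receives an input state, to which it must apply $U$ as faithfully as possible. They proved that, when $U$ is drawn from a group according to the Haar measure, it is optimal to measure the memory and to apply the estimated unitary. They left open whether coherent strategies can do better when the unitaries do not form a group, and proposed the oracle of Grover's algorithm \cite{grover} as an example.

The evidence collected since then points in both directions. Measuring is optimal for two equiprobable qubit unitaries \cite{two}. For smooth families of unitaries, classical programs match the size of quantum programs at leading order, and can be produced from $O(\epsilon^{-1/2})$ examples at error $\epsilon$, with a constant that depends on the family \cite{bary}. On the other hand, Mo and Chiribella \cite{mo} found a strict advantage of quantum memory for learning a qubit rotation whose axis is imprinted on a larger spin. For isometries the advantage is unbounded: the error is of order $1/N^2$ with a quantum memory and of order $1/N$ without it \cite{isometry}. For general sets of unitaries, one knows that exact programs are perfectly distinguishable \cite{nc}, and that a program with diamond-norm error $\epsilon$ can be reused $M$ times with error $O(M\sqrt\epsilon)$ \cite{yrc}. These results do not determine how large the advantage can be for unitaries.

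Here we answer this question. Let $\Fq(N)$, $\Fc(N)$, and $\Fe(N)$ be the optimal fidelities with a quantum memory, with a classical memory, and with a measure-and-rotate strategy. Our main result is that, for \emph{every} ensemble,
\begin{equation}\label{main}
\Fq(N)^2\le \Fe(N)\le \Fc(N)\le \Fq(N),
\end{equation}
and that $\Fc$ can be arbitrarily close to $\Fq^2$, for every $N$ and at every value of the fidelity. A quantum memory can thus halve the error, and can never do more. Moreover, a constant factor in the number of examples, independent of the ensemble and of the dimension, reduces the ratio of the errors to $1+\delta$. We then show that the theorem of Ref.~\cite{bisio} holds asymptotically without any symmetry: for every fixed smooth family the ratio of the errors tends to one as $N\to\infty$. Grover's oracle shows that exact equality can fail even for a very symmetric family.

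The measurement used for Eq.~(\ref{main}) is the square-root measurement, and the method descends from the Cauchy--Schwarz argument of Barnum and Knill \cite{bk}. Related factors of two are known for tasks with classical outputs, namely random access codes \cite{lin} and Bayesian estimation of several parameters \cite{abr}. In our problem the competitor is a coherent processor with quantum input and output. The example of isometries shows that the bound is false for general targets of this kind.

Section~\ref{sec:frame} fixes the notation. In Sec.~\ref{sec:general} we prove the general bounds (Subsect.~\ref{sub:bound}) and the tightness of the square law (Subsect.~\ref{sub:tight}). Smooth families are treated in Sec.~\ref{sec:smooth} and Grover's oracle in Sec.~\ref{sec:grover}. Section~\ref{sec:concl} contains a summary and some open questions.

\section{Notation and theoretical framework}\label{sec:frame}

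Let $\sH=\mathbb C^d$. An \emph{ensemble} is a Borel probability measure $\mu$ on the unitaries of $\sH$. We write $|A\kk=\sum_{i,j}\<i|A|j\>|i\>|j\>$, and $J_U=|U\kk\bb U|/d$ for the Choi state of $U$.

The storage is performed by an arbitrary quantum circuit with $N$ slots \cite{comb}. Dilating its operations to isometries $W_t$ and keeping all auxiliary systems, we can assume that the memory ends up in the pure state
\begin{equation}\label{store}
|\varphi_U\>=W_N(U\otimes I)\cdots W_1(U\otimes I)|\varphi\> .
\end{equation}
This is a homogeneous polynomial of degree $N$ in $U$, so its values span a finite-dimensional space $\sH_M$. For any matrix $B$ and any unitaries $U,U'$ it satisfies
\begin{equation}\label{poly}
\|\varphi_B\|\le\|B\|^N,\qquad \|\varphi_U-\varphi_{U'}\|\le N\|U-U'\| .
\end{equation}

The retrieval is a channel from $\sH_{\rm in}\otimes\sH_M$ to $\sH_{\rm out}$, with $\sH_{\rm in}\simeq\sH_{\rm out}\simeq\sH$. Its Choi operator satisfies $R\ge0$ and $\Tr_{\rm out}R=I$. The Choi state of the retrieved channel and the fidelity of the machine are
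\begin{equation}\label{fid}
C_U=\frac1d\<\varphi_U^*|R|\varphi_U^*\>,\qquad F=\int\Tr[J_UC_U]\,\d\mu(U),
\end{equation}
where $*$ denotes complex conjugation. This is the figure of merit of Ref.~\cite{bisio}. We call $1-F$ the \emph{error}.

We denote by $\Fq(N)$ the supremum of $F$ over all machines. A machine has a \emph{classical memory} if it measures $|\varphi_U\>$ with a POVM $\{P_z\}$ and then applies to the input a channel depending on $z$. It is \emph{measure-and-rotate} if these channels are unitary. The corresponding suprema are $\Fc(N)$ and $\Fe(N)$. For a given storage, the retrievals of each class form a compact convex set, and by Carath\'eodory's theorem finitely many outcomes suffice.

\section{Learning with an arbitrary ensemble}\label{sec:general}

In this section we show that \emph{(i)} measuring the memory of any machine at worst squares its fidelity, \emph{(ii)} repeating the storage a fixed number of times makes the loss small, and \emph{(iii)} the square law cannot be improved.

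\subsection{Removing the quantum memory}\label{sub:bound}

Consider states $\rho_x$ of a finite-dimensional system $M$, with $x$ distributed according to $\mu$, and let $\bar\rho$ be their average. The square-root measurement is the POVM $\bar\rho^{-1/2}\rho_y\bar\rho^{-1/2}\d\mu(y)$, defined on the support of $\bar\rho$. For square-integrable functions $f,g$ whose values are Hermitian operators on a finite-dimensional space $\mathcal K$, set
\begin{equation}
(f,g)=\int\Tr[f(x)g(x)]\,\d\mu(x),\qquad
(\sP f)(x)=\int \Tr[\rho_x\bar\rho^{-1/2}\rho_y\bar\rho^{-1/2}]\,f(y)\,\d\mu(y).
\end{equation}
Thus $(\sP f)(x)$ is the mean of $f$ over the outcome of the measurement when the state is $\rho_x$.

\begin{lemma}[Square-root measurement]\label{lem:srm}
One has $0\le\sP\le1$. If $A$ is a Hermitian operator on $\mathcal K\otimes\sH_M$ and $a(x)=\Tr_M[A(I\otimes\rho_x)]$, then for every $f$
\begin{equation}\label{srm}
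(f,a)^2\le \Tr[A^2(I\otimes\bar\rho)]\;(f,\sP f).
\end{equation}
\end{lemma}

\emph{Proof.} The kernel of $\sP$ is symmetric, nonnegative, and integrates to one, so $\sP$ is a self-adjoint contraction. Define $\Omega=\int f(x)\otimes\bar\rho^{-1/4}\rho_x\bar\rho^{-1/4}\,\d\mu(x)$. Then $(f,\sP f)=\Tr[\Omega^2]\ge0$. Omitting identities on $\mathcal K$, we also have $(f,a)=\Tr[\Omega\,\bar\rho^{1/4}A\bar\rho^{1/4}]$. Two applications of the Cauchy--Schwarz inequality give
\[
(f,a)^2\le\Tr[\Omega^2]\,\Tr[A\bar\rho^{1/2}A\bar\rho^{1/2}]\le\Tr[\Omega^2]\,\Tr[A^2\bar\rho],
\]
which is Eq.~(\ref{srm}). \qed

\begin{theorem}[Classical versus quantum memory]\label{th:square}
For every dimension, every ensemble of unitaries, and all integers $N,k\ge1$,
\begin{align}
\Fe(N)&\ge \Fq(N)^2,\label{square}\\
1-\Fc(kN)&\le\Big(1+\frac2{\sqrt k}\Big)\,[1-\Fq(N)].\label{kcopy}
\end{align}
\end{theorem}

\emph{Proof.} Take a machine with fidelity $F>0$ and put $A=R/d$. Averaging $R$ over conjugation by the $d^2$ Weyl unitaries on $\sH_{\rm out}$ gives $(I/d)\otimes\Tr_{\rm out}R=I/d$. One of the terms of this average is $R/d^2$, and the others are positive. Hence
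\begin{equation}\label{contraction}
0\le A\le I,\qquad A^2\le A .
\end{equation}

Run the storage $k$ times and perform the square-root measurement of the states $|\varphi_U\>^{\otimes k}$. Conjugating all the states does not change $\sP$, so we can apply Lemma~\ref{lem:srm} to $\rho_U=|\varphi_U^*\>\<\varphi_U^*|^{\otimes k}$. Let $\mathcal K=\sH_{\rm out}\otimes\sH_{\rm in}$ and $\bar A=\frac1k\sum_iA^{(i)}$, where $A^{(i)}$ acts as $A$ on $\mathcal K$ and on the $i$-th copy of the memory. The function associated with $\bar A$ is $U\mapsto C_U$. For $i\ne j$, the partial expectation of $A^{(i)}A^{(j)}$ in $\rho_U$ is $C_U^2$. Setting $c=(C,C)$ and using Eq.~(\ref{contraction}) and $\Tr C_U=1$, we get
\begin{equation}
s:=\Tr[\bar A^2(I\otimes\bar\rho)]\le c+\frac{1-c}k\le1 .
\end{equation}
Note also that $(J,J)=1$ and $(J,C)=F$, so that $c\ge F^2$.

With $f=J$, Lemma~\ref{lem:srm} gives $(J,\sP J)\ge F^2$. Now $(J,\sP J)$ is the fidelity of the machine that applies $\hat U$ upon outcome $\hat U$. For $k=1$ this proves Eq.~(\ref{square}).

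With $f=C$, the lemma gives $(C,\sP C)\ge c^2/s\ge 2c-s$. We therefore have
\[
(C,(1-\sP)C)\le s-c\le\frac{1-F^2}k,\qquad (J,(1-\sP)J)\le1-F^2 .
\]
Consider the machine that, upon outcome $\hat U$, applies the channel with Choi state $C_{\hat U}$. It has a classical memory. By the Cauchy--Schwarz inequality for the positive operator $1-\sP$, its fidelity is
\[
(J,\sP C)=F-(J,(1-\sP)C)\ge F-\frac{1-F^2}{\sqrt k}.
\]
Since $1-F^2\le2(1-F)$, Eq.~(\ref{kcopy}) follows. \qed

In particular, if $N$ examples give error $\epsilon$ with a quantum memory, then $\lceil4/\delta^2\rceil N$ examples give error at most $(1+\delta)\epsilon$ with a classical one. The proof also shows why isometries behave differently. If the output has dimension $D>d$, Eq.~(\ref{contraction}) is replaced by $A\le (D/d)I$.

\medskip
{\bf Remark (many copies, inversion, and other targets).} The proof does not use any relation between the examples and the target, and the measurement does not depend on the target. Hence a single measurement of the memory works for all unitary-valued functions $T(U)$ at once: if $T(U)$ can be retrieved with fidelity $F_T$, then $T(\hat U)$ has fidelity at least $F_T^2$. This covers $U^{\otimes M}$ and $U^\dag$, and it holds for the programs of any programmable processor.

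\medskip
{\bf Remark (worst-case unitary).} For a compact set of unitaries, the minimax theorem identifies the optimal worst-case fidelity of each class of machines with the minimum over $\mu$ of the optimal average fidelity. Theorem~\ref{th:square} therefore holds also for the worst case over $U$.

\subsection{Tightness of the square law}\label{sub:tight}

Our building block is the spin-controlled rotation of Mo and Chiribella \cite{mo}, whose errors with and without quantum memory differ by a factor of two for large spin. We need two further ingredients. The first is a benchmark for many independent rotations that holds against joint measurements and joint operations. The second is a unitary whose $N$ uses reveal the control spins and essentially nothing else.

Fix $N$ and $c>0$, let $s\to\infty$, and put $l=\lfloor cs\rfloor$. Let $\mathbf n=(n_1,\dots,n_l)$ be independent uniform unit vectors in $\mathbb R^3$, let $|n\>$ be the qubit state with Bloch vector $n$, and define
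\begin{equation}
|\psi_{\mathbf n}\>=\bigotimes_{j=1}^l|n_j\>^{\otimes s},\qquad
T_{\mathbf n}=\bigotimes_{j=1}^l\frac{I+i\,n_j\cdot\boldsymbol\sigma}{\sqrt2}.
\end{equation}
The vectors $|\psi_{\mathbf n}\>$ belong to a product of symmetric subspaces, of dimension $D=(s+1)^l$. For a state $\Sigma$ let $g_\Sigma(\mathbf n)=\Tr[\Sigma J_{T_{\mathbf n}}]$. We define the \emph{score} of a family of vectors $|\phi_{\mathbf n}\>$ as the supremum of
\[
\sum_z\int\<\phi_{\mathbf n}|P_z|\phi_{\mathbf n}\>\,g_{\Sigma_z}(\mathbf n)\,\d\mathbf n
\]
over all states $\Sigma_z$ and all operators $P_z\ge0$ with $\sum_zP_z\le I$.

\begin{lemma}[Benchmark for many rotations]\label{lem:bench}
As $s\to\infty$:
(i) the unitary $T_{\mathbf n}$ can be retrieved coherently from $|\psi_{\mathbf n}\>$ with fidelity at least $e^{-c}-o(1)$;
(ii) the score of $|\psi_{\mathbf n}\>$ is at most $e^{-2c}+o(1)$;
(iii) the score is $o(1)$ uniformly over all families with $\|\phi_{\mathbf n}\|\le1$ whose span has dimension at most $4^{Nl}$.
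\end{lemma}

\emph{Proof.} (i) For each $j$, apply $e^{i\pi/4}\Pi+e^{-i\pi/4}(I-\Pi)$ to the $j$-th input qubit and to $|n_j\>^{\otimes s}$, where $\Pi$ projects on the symmetric subspace of $s+1$ qubits. The Kraus operator that leaves the memory unchanged is $e^{i\pi/4}|n_j\>\<n_j|+e^{-i\pi/4}\frac{s+i}{s+1}|{-n_j}\>\<-n_j|$. It contributes $\frac14|1+\frac{s+i}{s+1}|^2\ge\frac s{s+1}$ to the fidelity. The total fidelity is at least $(\frac s{s+1})^l\to e^{-c}$.

For the other two claims we use moments. Given random unit vectors $|\alpha_x\>$ and $q\ge1$, consider $\sup_\Sigma\int\<\alpha_x|\Sigma|\alpha_x\>^q\,\d x$, where $\Sigma$ runs over states. This quantity is submultiplicative under tensor products of independent families. Indeed, one can first integrate over the second variable, applying the bound to the conditional state of the second system, and then apply the bound to the marginal state of the first.

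For the family $|n\>^{\otimes s}$, the theorem of Lieb and Solovej \cite{ls} states that the integral of any convex function of $\<n|^{\otimes s}\Sigma|n\>^{\otimes s}$ is maximal when $\Sigma$ is a spin coherent state. The $p$-th moment is thus at most $1/(ps+1)$.

Let $\kappa_q$ be the maximal $q$-th moment for the normalized Choi vector of $(I+i\,n\cdot\boldsymbol\sigma)/\sqrt2$. In a suitable orthonormal basis this vector is $(1,n)/\sqrt2\in\mathbb R^4$. We can replace $\Sigma$ by its real part and then, by convexity, by a real unit vector $(\cos\alpha,\sin\alpha\;e)$ with $|e|=1$ and $0\le\alpha\le\pi/2$. The moment becomes
\[
\frac12\int_{-1}^1\Big|\frac{\cos\alpha+t\sin\alpha}{\sqrt2}\Big|^{2q}\d t
\le\min\Big\{\frac{1+2^{-q}}{\sqrt2\,(2q+1)\sin\alpha},\ \cos^{2q}\Big(\alpha-\frac\pi4\Big)\Big\}.
\]
Use the first bound if $|\alpha-\pi/4|\le q^{-1/4}$. Otherwise the second bound is at most $e^{-\sqrt q}$. Hence $\kappa_q\le(1+o(1))/(2q+1)$ as $q\to\infty$.

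(ii) Take the conjugate exponents $p=1+2/s$ and $q=1+s/2$, for which $ps+1=2q+1=s+3$. By H\"older's inequality and $\sum_z\Tr P_z\le(s+1)^l$, the score is at most
\[
\big[(s+1)(ps+1)^{-1/p}\kappa_q^{1/q}\big]^l\le\Big(\frac{s+1}{s+3}\Big)^l(1+o(1))^{l/q}\longrightarrow e^{-2c}.
\]

(iii) Fix $r\ge1$ with $4^N\kappa_r<1$. Compress the $P_z$ to the span of the family, so that $\sum_z\Tr P_z\le4^{Nl}$. Since $\<\phi_{\mathbf n}|P_z|\phi_{\mathbf n}\>\le\Tr P_z$, the mean of $g^r$ is at most $(4^N\kappa_r)^l$. By H\"older's inequality the score is at most $(4^N\kappa_r)^{l/r}\to0$. \qed

\begin{theorem}[Tightness]\label{th:tight}
For every $N\ge1$ and every $f\in(0,1)$ there is a sequence of ensembles of unitaries along which $\Fq(N)\to f$ and $\Fc(N)\to f^2$.
\end{theorem}

\emph{Proof.} Let $f=e^{-c}$. Given $\mathbf n$, draw $O$ uniformly among the unitaries on $\mathbb C^D$ with $O|0\>\propto|\psi_{\mathbf n}\>$. Draw independent Haar unitaries $O_2,\dots,O_N$, and define $O_1$ by $O_N\cdots O_1=O$. The unknown unitary is
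\begin{equation}
U=(T_{\mathbf n}\otimes I_m)\oplus O_1\oplus\cdots\oplus O_N ,
\end{equation}
with $m$ so large that $\|J_U-J_{T_{\mathbf n}}\otimes J_{I_m}\|_1\le1/s$. Conditionally on $\mathbf n$, the law of $(O_1,\dots,O_N)$ is invariant under multiplying any $O_t$ by a phase, and any $N-1$ of these unitaries are independent and Haar distributed.

With $N$ uses one can prepare $O_N\cdots O_1|0\>\propto|\psi_{\mathbf n}\>$. Applying the retrieval of Lemma~\ref{lem:bench}(i) on the first block gives $\Fq(N)\ge f-o(1)$.

Now take a machine with classical memory. The channel applied upon outcome $z$ has fidelity at most $g_{\Sigma_z}(\mathbf n)+1/s$ with $U$, for some state $\Sigma_z$. It remains to bound the mean of $g_{\Sigma_z}(\mathbf n)$. Expand $|\varphi_U\>=\sum_{\mathbf j}|\varphi_{\mathbf j}\>$, where $|\varphi_{\mathbf j}\>$ is homogeneous of degree $j_t$ in $O_t$ and of degree $N-\sum_tj_t$ in $T_{\mathbf n}$. There are at most $4^N$ terms. Each is a Fourier coefficient of $|\varphi_U\>$ with respect to the phases of the $O_t$, and so has norm at most one for all unitary values of the blocks. By phase invariance the cross terms vanish on average at fixed $\mathbf n$. We can therefore bound the contribution of each $\mathbf j$ separately.

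Suppose that $j_t=0$ for some $t$. Then $|\varphi_{\mathbf j}\>$ does not depend on $O_t$. Fix the other $N-1$ unitaries, which are independent of $\mathbf n$. What remains is a linear function of at most $N$ copies of $|T_{\mathbf n}\kk$. By Lemma~\ref{lem:bench}(iii) its contribution is $o(1)$.

The only other term is $\mathbf j=(1,\dots,1)$, which has degree zero in $T_{\mathbf n}$. At fixed $O_2,\dots,O_N$ it has the form $L|O\kk$, where $L$ is linear and $\|L|O\kk\|\le1$ for every unitary $O$. Writing $\psi_{\mathbf n}$ for the projector on $|\psi_{\mathbf n}\>$, the average of $|O\kk\bb O|$ at fixed $\mathbf n$ is
\[
\psi_{\mathbf n}\otimes|0\>\<0|+\frac{(I-\psi_{\mathbf n})\otimes(I-|0\>\<0|)}{D-1}
\le\psi_{\mathbf n}\otimes|0\>\<0|+\frac{2I}D .
\]
The map $|\psi\>\mapsto L|\psi\>|0\>$ is a contraction, because $|\psi\>\<0|$ is the average of two unitaries for every unit vector $|\psi\>$. Hence the first term on the right contributes at most $f^2+o(1)$, by Lemma~\ref{lem:bench}(ii). The operator $LL^\dag/D$ is the Haar average of $L|O\kk\bb O|L^\dag$. It has trace at most one and does not depend on $\mathbf n$, so the second term contributes $o(1)$, by Lemma~\ref{lem:bench}(iii).

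All these estimates are uniform over machines, so $\Fc(N)\le f^2+o(1)$. Together with $\Fq(N)\ge f-o(1)$ and Eq.~(\ref{square}), this proves both limits. \qed

\section{Optimal learning of a smooth family}\label{sec:smooth}

The ensembles of Theorem~\ref{th:tight} depend on $N$. We now fix a smooth ensemble and show that measure-and-rotate strategies become optimal as $N$ grows.

Put $\tau(A)=\Tr[A]/d$. The inner product $\tau(A^\dag B)$ induces a Riemannian metric on the group ${\rm PU}(d)$ of unitaries modulo phase. Let $\mathsf X\subset{\rm PU}(d)$ be a smooth embedded submanifold of dimension $\nu\ge1$. We call $\mu$ \emph{smooth} if it has a continuous, compactly supported density $h$ with respect to the volume of $\mathsf X$.

At a point $U_0\in\mathsf X$, geodesic normal coordinates $x\in\mathbb R^\nu$ take the form
\begin{equation}\label{chart}
U(x)=U_0\,e^{ix\cdot H}+O(|x|^2)
\end{equation}
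for a suitable choice of phase, where $H_1,\dots,H_\nu$ are traceless and Hermitian, with $\tau(H_aH_b)=\delta_{ab}$. Define
\begin{equation}
K(U_0)=\{(\Tr[\rho H_1],\dots,\Tr[\rho H_\nu]):\ \rho\text{ a state on }\sH\}.
\end{equation}
This convex body contains the ball $|\xi|\le d^{-1/2}$, as one sees by taking $\rho=(I+\xi\cdot H)/d$. Let $\lambda(U_0)$ be the lowest eigenvalue of $-\Delta$ on its interior, with Dirichlet boundary conditions. The eigenvalue decreases under inclusion and scales as $r^{-2}$ under dilation by $r$. Since $K(U_0)$ varies continuously up to rotations, $\lambda$ is continuous on $\mathsf X$.

Band limitation and Dirichlet eigenvalues are familiar from the estimation of phases and fields \cite{imai,pi,gorecki} and from port-based teleportation \cite{pbt}. The point of the next lemma is that the same eigenvalue constrains a machine that never produces an estimate.

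Fix a real radial function $w\in C_c^\infty(\mathbb R^\nu)$ with $\int w^2=1$, and let $w_L(t)=L^{-\nu/2}w(t/L)$. For any sequence of machines with $N$ examples, write $\epsilon_N(U)=1-\Tr[J_UC_U]$.

\begin{lemma}[Local bound for coherent retrieval]\label{lem:local}
For every $U_0\in\mathsf X$,
\begin{equation}\label{local}
\liminf_{L\to\infty}\ \liminf_{N\to\infty}\ N^2\!\int w_L(t)^2\,\epsilon_N\big(U(t/N)\big)\,\d t\ \ge\ \lambda(U_0).
\end{equation}
\end{lemma}

\emph{Proof.} Absorbing $U_0$ in the machine, we can take $U_0=I$. Write $K$ and $\lambda$ for $K(U_0)$ and $\lambda(U_0)$. Fix $L$ and call $e_N$ the quantity under the limits. We can assume that its lower limit in $N$ is finite, and pass to a subsequence that attains it. The symbols $O$ and $o$ refer to $N\to\infty$ at fixed $L$, with $t$ in the support of $w_L$.

Dilate the retrieval to an isometry $V:\sH\otimes\sH_M\to\sH\otimes\sH_E$. Complete $H_0=I,H_1,\dots,H_\nu$ to a Hermitian basis $\{H_\alpha\}$, orthonormal for $\tau$, and write $V=\sum_\alpha H_\alpha\otimes V_\alpha$. The components of $V^\dag V=I$ along $H_0$ and along $H_a$, $1\le a\le\nu$, are
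\begin{equation}\label{iso}
\sum_\alpha V_\alpha^\dag V_\alpha=I,\qquad
V_0^\dag V_a+V_a^\dag V_0=-\sum_{\alpha,\beta\ge1}\tau(H_aH_\alpha H_\beta)\,V_\alpha^\dag V_\beta .
\end{equation}
Let $\varphi(t)=\varphi_{U(t/N)}$. The vector $\sum_\alpha H_\alpha\otimes V_\alpha\varphi(t)$ has unit norm in ${\rm Lin}(\sH)\otimes\sH_E$, and the fidelity is the squared norm of its projection on $U(t/N)\otimes\sH_E$. It is therefore equal to $U(t/N)\otimes\chi(t)+\sum_\alpha H_\alpha\otimes E_\alpha(t)$, with $\|\chi\|\le1$ and $\sum_\alpha\|E_\alpha\|^2=\epsilon_N(U(t/N))$. By Eq.~(\ref{chart}),
\[
V_0\varphi=\chi+E_0+O(N^{-2}),\qquad V_a\varphi=\frac{it_a}N\chi+E_a+O(N^{-2}),
\]
and $V_\alpha\varphi=E_\alpha+O(N^{-2})$ for $\alpha>\nu$. Set $\Psi=w_L\varphi$ and $r_a=NV_a\Psi-it_aV_0\Psi$. In terms of $L^2$ norms we obtain
\begin{equation}\label{small}
\sum_{a=1}^\nu\|r_a\|_2^2\le e_N+o(1),\qquad \sum_{\alpha\ge1}\|V_\alpha\Psi\|_2^2=O(N^{-2}).
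\end{equation}

Let $\hat\Psi(\xi)$ be the unitary Fourier transform of $\Psi$, with kernel proportional to $e^{-i\xi\cdot t}$, and put $b(\xi)=\|V_0\hat\Psi(\xi)\|^2$. Since $\partial_aV_0\hat\Psi=\hat r_a-NV_a\hat\Psi$, we have
\[
\partial_ab=2\,{\rm Re}\<V_0\hat\Psi|\hat r_a\>-N\<\hat\Psi|(V_0^\dag V_a+V_a^\dag V_0)|\hat\Psi\> .
\]
By Eqs.~(\ref{iso}) and (\ref{small}), the last term has $L^1$ norm $O(1/N)$, and $b-\|\hat\Psi\|^2$ has $L^1$ norm $O(N^{-2})$. For any fixed smooth, compactly supported real vector field $v(\xi)$, integration by parts gives
\[
\int b\,{\rm div}\,v=-\int v\cdot\nabla b\le\int b\,|v|^2+\sum_a\|r_a\|_2^2+o(1),
\]
and therefore
\begin{equation}\label{field}
e_N\ge\int\|\hat\Psi(\xi)\|^2\,\big({\rm div}\,v-|v|^2\big)\,\d\xi-o(1).
\end{equation}
Given $\eta>0$, let $u$ be the Dirichlet ground state of $(1+2\eta)K$, which is smooth and positive in the interior. Choose $v$ equal to $-\nabla u/u$ in a neighborhood of $(1+\eta)K$. There ${\rm div}\,v-|v|^2=-\Delta u/u=\lambda/(1+2\eta)^2$. Everywhere, this function is bounded in modulus by a constant $B_\eta$ independent of $L$ and $N$.

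It remains to show that the probability density $\|\hat\Psi\|^2$ is concentrated on $(1+\eta)K$. Let $\tilde\varphi(t)$ be the memory state for the unitary $e^{it\cdot H/N}$. By Eqs.~(\ref{poly}) and (\ref{chart}), $\|\Psi-w_L\tilde\varphi\|_2=O(1/N)$. The function $\tilde\varphi$ is entire. The norm of $e^{B}$ is at most the exponential of the largest eigenvalue of $(B+B^\dag)/2$, so Eq.~(\ref{poly}) gives
\[
\|\tilde\varphi(t+iy)\|\le\exp\max_{\xi\in K}(-y\cdot\xi),\qquad t,y\in\mathbb R^\nu .
\]
By the Paley--Wiener--Schwartz theorem \cite{hormander}, an entire function with this bound has Fourier transform supported in $K$. Let $\zeta$ be a smooth cutoff, equal to one near the origin and supported in $\eta K$. Write $w_L=w_L'+w_L''$ with $\hat w'_L=\zeta\hat w_L$. The Fourier transform of $w_L'\tilde\varphi$ is supported in $(1+\eta)K$, while $\|w_L''\tilde\varphi\|_2=\|w_L''\|_2$. Equation~(\ref{field}) now gives
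\[
\liminf_N e_N\ge\frac{\lambda}{(1+2\eta)^2}-2B_\eta\|w_L''\|_2^2 .
\]
Since $\|w''_L\|_2\to0$ as $L\to\infty$ and $\eta$ is arbitrary, the lemma follows. \qed

\begin{theorem}[Asymptotic optimality of measure-and-rotate]\label{th:smooth}
For every smooth ensemble,
\begin{equation}
\lim_{N\to\infty}N^2[1-\Fq(N)]=\lim_{N\to\infty}N^2[1-\Fe(N)]=\int\lambda(U)\,\d\mu(U).
\end{equation}
\end{theorem}

\emph{Proof.} We first bound the error of an arbitrary sequence of machines. For $\gamma>0$ let $h_\gamma=\max\{h-\gamma,0\}$. Integrate the integral in Eq.~(\ref{local}) over $U_0$, with weight $h_\gamma(U_0)$. The function $w_L$ is radial, and the Jacobian of the normal coordinates is $1+o(1)$, uniformly on the relevant sets. The result is thus $\int_{\mathsf X}\epsilon_N\,h_{\gamma,N}$, where $h_{\gamma,N}(U)$ is $1+o(1)$ times an average of $h_\gamma$ over a ball of radius $O(L/N)$ around $U$. By uniform continuity, $h_{\gamma,N}\le h$ for large $N$. Applying Fatou's lemma in $N$ and then in $L$, and using Lemma~\ref{lem:local}, we get
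\[
\liminf_N N^2\int\epsilon_N\,\d\mu\ge\int_{\mathsf X}\lambda\,h_\gamma .
\]
Letting $\gamma\to0$ proves the lower bound.

We now construct a measure-and-rotate machine. Unitary tomography \cite{hkot} gives an estimate within diamond distance $\varepsilon$, except with probability $\varepsilon'$, from $O(d^2\varepsilon^{-1}\log(1/\varepsilon'))$ uses. Run it with $\varepsilon=N^{-9/10}$ and $\varepsilon'=N^{-3}$, and round the estimate to the nearest point $U_0$ of a finite $\varepsilon$-net of the support of $\mu$. This leaves $n=N-o(N)$ uses. Except with probability $N^{-3}$ we have, up to a phase,
\[
U_0^\dag U=e^{ix\cdot H}+O(\delta^2),\qquad |x|\le\delta,
\]
where $\delta$ is a fixed multiple of $N^{-9/10}$. All constants are uniform on the support of $\mu$.

For $\xi\in K(U_0)$ choose, measurably, a purification $|\alpha_\xi\>$ of a state with $\Tr[\rho H_a]=\xi_a$ for all $a$. Let $u$ be the real normalized Dirichlet ground state of $K(U_0)$, extended by zero. Using an auxiliary system $L^2(\mathbb R^\nu)$, prepare $\int u(\xi)|\xi\>|\alpha_\xi\>^{\otimes n}\d\xi$. Apply $U_0^\dag U$ to each of the $n$ probes, and undo the preparation of $|\alpha_\xi\>^{\otimes n}$, controlled on $\xi$. Since
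\[
\<\alpha_\xi|U_0^\dag U\otimes I|\alpha_\xi\>^n=e^{inx\cdot\xi}\,[1+O(n\delta^2)],
\]
the result is within $O(\sqrt n\,\delta)$ in norm of the ideal state $\int u(\xi)e^{inx\cdot\xi}|\xi\>|0\>\,\d\xi$.

Measure $-i\nabla_\xi/n$. In the ideal state the outcome has mean square distance $n^{-2}\int|\nabla u|^2=\lambda(U_0)/n^2$ from $x$. Let $\hat x$ be the projection of the outcome on the ball of radius $\delta$, which can only be closer to $x$. The observable $|\hat x-x|$ is bounded by $2\delta$. Its root mean square in the actual state is therefore at most
\[
\frac{\sqrt{\lambda(U_0)}}n+O(\sqrt n\,\delta^2)=\frac{\sqrt{\lambda(U)}+o(1)}N .
\]
Finally apply $\hat U=U_0e^{i\hat x\cdot H}$. The error $1-|\tau(U^\dag\hat U)|^2$ is at most $\tau[(U-\hat U)^\dag(U-\hat U)]\le[\,|\hat x-x|+O(\delta^2)]^2$. Its mean is at most $[\lambda(U)+o(1)]/N^2$, uniformly in $U$. Averaging over $\mu$ completes the proof. \qed

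For example, for a completely unknown qubit unitary $K$ is the Bloch ball, and $1-F\approx\pi^2/N^2$. A family that is not a group is that of the reflections $I-2|\psi\>\<\psi|$. The normalized generators are $\sqrt{d/2}\,(|\phi\>\<\psi|+|\psi\>\<\phi|)$, with $\phi$ a unit vector orthogonal to $\psi$. Hence $K$ is a ball of radius $\sqrt{d/2}$ in $\mathbb R^{2d-2}$. With or without a quantum memory, the optimal error is $1-F\approx 2j_{d-2}^2/(dN^2)$, where $j_{d-2}$ is the first positive zero of the Bessel function of order $d-2$.

\section{Optimal learning of Grover's oracle}\label{sec:grover}

We now turn to the example proposed in Ref.~\cite{bisio}. Let $U_x=I-2|x\>\<x|$, with $x$ uniform in $\{1,\dots,d\}$. Put $\theta=\arcsin d^{-1/2}$ and $\beta=2N\theta$. We assume that $N\ge1$ and $\beta+\theta<\pi/2$, which means that $N$ Grover iterations have not yet reached the marked item. This forces $d\ge5$.

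Let $|u\>$ be the uniform superposition, and define unit vectors $|f_x\>\perp|u\>$ by $|x\>=\sin\theta|u\>+\cos\theta|f_x\>$. After $N$ iterations Grover's algorithm produces
\begin{equation}
|\psi_x\>=\cos\beta\,|u\>+\sin\beta\,|f_x\> .
\end{equation}
Two distinct states have overlap $s_0=(d\cos^2\beta-1)/(d-1)\in(0,1)$. The next lemma is a variant of Zalka's optimality theorem \cite{zalka}.

\begin{lemma}[Optimal storage]\label{lem:grover}
The states $|\psi_x\>$ are optimal for storage, with a quantum or with a classical memory.
\end{lemma}

\emph{Proof.} Given any storing network, conjugate the oracle by a permutation held in uniform superposition. This produces $|\varphi'_x\>=(d!)^{-1/2}\sum_\pi|\pi\>|\varphi_{\pi(x)}\>$. By reading $\pi$ one recovers the original fidelity, with a retrieval of the same class. All pairs of distinct new states have the same real overlap $s$.

Run the new network coherently on $x$, with an extra register $x$ initially in $|u\>$. Consider the angle between the joint state and the subspace in which this register is in $|u\>$. The gates $W_t$ do not change it. A query acts as $\sum_yU_y\otimes|y\>\<y|$ on the extra register and the query register, so it moves each unit vector of the subspace by the angle $\arccos\<u|U_y|u\>=2\theta$. By the triangle inequality, the final angle is at most $\beta$. Its squared cosine is $[1+(d-1)s]/d$, so $s\ge s_0$.

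Choose unit vectors $|\zeta_x\>$ with pairwise overlap $s_0/s$. Then $|\psi_x\>\mapsto|\varphi'_x\>|\zeta_x\>$ is an isometry. Hence $|\varphi'_x\>$ can be obtained from $|\psi_x\>$ by a channel. \qed

\begin{theorem}[Optimal retrieval of Grover's oracle]\label{th:grover}
The optimal fidelity is $\Fq(N)=\max_\omega\,[X(\omega)^2+Y(\omega)^2]$, where
\begin{equation}\label{XY}
X=\cos\omega\cos\beta-\frac2d\cos(\beta+\omega),\qquad
Y=\frac{d-2-\cos\omega}{d-1}\,\sin\beta+\frac2d\sin(\beta+\omega).
\end{equation}
It is strictly larger than $\Fc(N)$. If $d\to\infty$ with $\beta\to\beta_0<\pi/2$, then $d(1-\Fq)$ and $d(1-\Fe)$ both tend to $4\cos^2\beta_0$.
\end{theorem}

\emph{Proof.} Dilate the retrieval from $|\psi_x\>$ to an isometry $V$, and consider the contractions $V_y=\<y|V|y\>$ from $\sH_M=\mathbb C^d$ to the environment. The fidelity is
\begin{equation}\label{chi}
F=\frac1d\sum_x\|\chi_x\|^2,\qquad |\chi_x\>=\frac1d\sum_y(1-2\delta_{xy})V_y|\psi_x\> .
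\end{equation}
Conversely, any isometries $V_y$ define a retrieval $V=\sum_y|y\>\<y|\otimes V_y$.

Let $\Psi$ and $\Gamma$ be the matrices with columns $\psi_x$ and $\chi_x$. The matrix $\Psi$ is a positive definite combination of $I$ and $|u\>\<u|$. For any matrix $\Xi$ of the same shape as $\Gamma$ we have $\Tr[\Xi^\dag\Gamma]=\frac1d\sum_y\Tr[(\Xi U_y\Psi)^\dag V_y]$. Choosing for $V_y$ the isometry in the polar decomposition of $\Xi U_y\Psi$, and using $\|\Gamma\|_2^2\le d\Fq$, we obtain
\begin{equation}\label{dual}
\frac1d\sum_y\|\Xi U_y\Psi\|_1\le\sqrt{d\Fq}\;\|\Xi\|_2
\end{equation}
for every $\Xi$ with $d$ columns.

Now take an optimal retrieval. By averaging, we can assume that it is covariant under permutations. Then $\Gamma^\dag\Gamma$, which is linear in $R$, is a combination of $I$ and $|u\>\<u|$. Since
\[
d\Fq=\|\Gamma\|_2^2=\frac1d\sum_y\Tr[(\Gamma U_y\Psi)^\dag V_y]\le\frac1d\sum_y\|\Gamma U_y\Psi\|_1,
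\]
equality holds both here and in Eq.~(\ref{dual}) for $\Xi=\Gamma$. If $\Gamma$ had rank less than $d$, appending to it the rows of $\varepsilon I$ would increase the left side of Eq.~(\ref{dual}) by at least a constant times $\varepsilon$, and the right side by $O(\varepsilon^2)$. Thus $\Gamma$ has rank $d$, and equality forces $V_y$ to be the polar isometry of $\Gamma U_y\Psi$.

Identify the range of $\Gamma$ with $\mathbb C^d$ so that $\Gamma=(\Gamma^\dag\Gamma)^{1/2}$. The real matrix $\Gamma U_y\Psi$ preserves the plane spanned by $|u\>$ and $|f_y\>$, where it has negative determinant. On the orthogonal complement it is a positive multiple of the identity. Hence
\begin{equation}\label{refl}
V_y=I-2|v_y\>\<v_y|,\qquad |v_y\>=\sin\frac\omega2\,|u\>+\cos\frac\omega2\,|f_y\>,
\end{equation}
with the same $\omega$ for all $y$. Using $\sum_y|f_y\>=0$ and $\sum_y|f_y\>\<f_y|=\frac d{d-1}(I-|u\>\<u|)$, Eq.~(\ref{chi}) gives $|\chi_x\>=X|u\>+Y|f_x\>$. Every $\omega$ defines a valid retrieval, so the formula for $\Fq$ follows.

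For comparison, consider unambiguous discrimination. One applies the isometry $|\psi_x\>\mapsto\sqrt{1-s_0}|x\>+\sqrt{s_0}|?\>$ and measures. Performing $U_x$ upon outcome $x$ and the identity otherwise gives
\begin{equation}\label{usd}
1-\Fe\le s_0\,[1-(1-2/d)^2]\le\frac4d\cos^2\beta .
\end{equation}

Suppose now that $\Fc=\Fq$. Then the optimal covariant retrieval above can be chosen to measure a POVM $\{P_z\}$. Each of the unitaries $Q=V_y^\dag V_{y'}$ then has the form $\sum_zc_zP_z$ with $|c_z|\le1$. From
\[
\sum_z(Q-c_z)^\dag P_z(Q-c_z)=\sum_z|c_z|^2P_z-I\le0
\]
we get $P_zQ=c_zP_z$ for all $z$, so all these unitaries commute. The commutation of $V_1V_2$ with $V_2V_3$ is equivalent to $V_1V_3V_2=V_2V_3V_1$. Let $g\ge-1/(d-1)$ be the common overlap of distinct $|v_y\>$. If $g\neq1$, the vectors $v_1,v_2,v_3$ are linearly independent, and comparing the coefficients of $|v_1\>\<v_3|$ gives $g=0$. Thus $\omega=\pi$ or $\omega=\pm2\theta$, modulo $2\pi$.

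For $\omega=\pi$ the fidelity is $(1-2/d)^2$, which is not optimal by Eq.~(\ref{usd}). For the other two values, differentiating Eq.~(\ref{XY}) gives
\[
\frac{\partial(X^2+Y^2)}{\partial\omega}\Big|_{\omega=\pm2\theta}=\mp\frac{4(d-2)(d-4)}{d^2\sqrt{d-1}}\,\cos^2(\beta\pm\theta)\neq0 ,
\]
so they are not optimal either. This contradiction proves $\Fc<\Fq$.

Finally, Eq.~(\ref{XY}) gives $1-X^2-Y^2=\sin^2\omega\cos^2\beta+Z(\omega,\beta)/d+O(d^{-2})$ uniformly, where $Z$ is a trigonometric polynomial with $Z(0,\beta)=4\cos^2\beta$ and $Z(\pi,\beta)=4$. As $d\to\infty$ the optimal $\omega$ can accumulate only at $0$ and $\pi$, so $\liminf d(1-\Fq)\ge4\cos^2\beta_0$. Equation~(\ref{usd}) gives the matching upper bound. \qed

\section{Conclusions}\label{sec:concl}

We determined the largest possible advantage of a quantum memory in learning a unitary transformation. Without any assumption on the ensemble, giving up the quantum memory at worst squares the fidelity, and this loss is approached for every number of examples. A constant factor in the number of examples makes the ratio of the errors as close to one as desired, and for a fixed smooth family the ratio tends to one by itself. For Grover's oracle the advantage is strict, but does not affect the leading order of the error.

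These results concern the fidelity averaged over input states, and they count examples rather than gates. We have not addressed the error on the worst input state, nor the computational cost of the measurement. It also remains open whether the rate $1/\sqrt k$ in Eq.~(\ref{kcopy}) is the best possible.

\end{document}
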